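# Periodic Linear Feedback Tolerates Constant Model Uncertainty Proportional to the Distance to Unstabilizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust model predictive control (MPC) methods often replace a constant model error by a disturbance of matching size. We study how much uncertainty linear time-varying state feedback can tolerate without this relaxation. Let $d$ be the complex distance from the nominal discrete-time system to unstabilizability. We construct one periodic linear controller that gives input-to-state stability under every constant model error of norm at most $cd$. Here $c>0$ depends only on the dimensions and on a bound for the nominal matrices. Up to a constant factor, this radius is optimal for complex errors. For real errors it is optimal among linear controllers when the nominal eigenvalues stay a fixed distance from the unit circle. In contrast, on a family of $n$-state systems, only $O(d^n)$ is tolerated by linear time-invariant controllers and by every method that remains valid for time-varying errors, including lumped uncertainty System Level Synthesis MPC. The results concern stabilization, and constraint satisfaction for sufficiently small initial states and disturbances. The transients can be very large, and $c$ must in general decay exponentially with $n$.

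## 1 Introduction

Robust MPC repeatedly solves an optimal control problem (OCP) whose constraints must hold for every admissible model. A basic question is how large the model uncertainty can be before this problem becomes infeasible over long horizons. The answer is the benchmark for any tractable approximation of the OCP.

Chen, Matni, Morari and Preciado [1] pose the robust OCP over linear time-varying (LTV) state feedback, with a constant norm-bounded model error. Building on [2], they merge this error and the additive disturbance into a lumped uncertainty. They then use System Level Synthesis (SLS) to optimize its bounds jointly with the controller. Their convex program is exact for horizon one, and it has been extended to polytopic uncertainty [3] and to fixed receding horizons [4]. These methods, like tube MPC [5], bound the model error separately at each step. They do not use the fact that it is constant.

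Time-varying controllers can improve gain margins and stabilize finite families of plants [6], but bring no advantage against the unstructured dynamic uncertainty considered in [6, 7]. In continuous time, Miller and Luo [8, 9] control compact sets of plants with periodic linear controllers that probe the plant and then apply an estimate of the ideal input. Their approach relies on fast sampling, which is unavailable here. In discrete time, nonlinear dynamic feedback stabilizes every compact set of stabilizable systems, while static and linear dynamic feedback do not [10]. Static gains can require a model accuracy that is exponentially small in the dimension [11, 12].

The natural limit on robustness is the distance $d$ to unstabilizability, a variant of the distance to uncontrollability [13]. We are not aware of an earlier guarantee linear in $d$ for linear controllers in discrete time. Our contributions are the following.

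1. We construct a periodic linear controller that gives input-to-state stability (ISS) for all constant errors of norm at most $cd$, where $c$ depends only on the dimensions and a norm bound (Theorem 1). The nominal system only needs to be stabilizable. The ISS estimate is in terms of the additive disturbance, whereas the estimate in [1] is in terms of the lumped uncertainty.
2. We prove a matching upper bound for real errors when the nominal eigenvalues are bounded away from the unit circle (Theorem 2 and Corollary 1). For such systems, this determines up to a constant factor the largest uncertainty at which the robust OCP of [1] is feasible at every horizon for small disturbances.
3. We show that lumping the uncertainty, or using a time-invariant linear controller, can reduce this margin from order $d$ to order $d^n$ (Theorem 3).

The idea of probing the plant to evaluate a polynomial in its parameters comes from [8, 9]. We replace fast sampling by extrapolation based on the Cayley–Hamilton theorem. The polynomial we evaluate is the adjugate of a controllability matrix whose determinant is insensitive to the model error.

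Section 2 formulates the problem. Section 3 constructs a preliminary static feedback, and Section 4 the periodic controller. Section 5 proves upper bounds, Section 6 compares with existing methods, and Section 7 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\infty\to\infty}$ for the $\ell_\infty$ induced norm. The vectors $e_i$ form the standard basis, and $S$ is the shift with $Se_i=e_{i+1}$ and $Se_n=0$. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on the numbers $n,m,M$ of Section 2. They may change from line to line.

If $X$ is $n\times n$, $\|X\|\le a$ and $\operatorname{dist}(z,\operatorname{spec}X)\ge b$, where $0<b\le1\le a$, then

$$\|(zI-X)^{-1}\|\le(3a)^{n-1}b^{-n}.\tag{1}$$

This follows from $\|Y^{-1}\|\le\|Y\|^{n-1}/|\det Y|$ when $|z|\le2a$, and from the Neumann series otherwise.

## 2 Problem Formulation

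We study the system

$$x_{t+1}=(\hat A+\Delta_A)x_t+(\hat B+\Delta_B)u_t+w_t\tag{2}$$

with $n$ states and $m$ inputs. The nominal pair $(\hat A,\hat B)$ is real and stabilizable, and $\|\hat A\|,\|\hat B\|\le M$ for some $M\ge1$. The error $\Delta=[\Delta_A\ \ \Delta_B]$ is unknown and constant. The sets $\mathcal X,\mathcal U,\mathcal X_f$ are compact and contain the origin in their interiors.

**Problem 1 (Robust feasibility).** Given $x_0$ and a horizon $T$, find a real LTV controller $u_t=\sum_{s\le t}K_{t,s}x_s$ such that

$$x_t\in\mathcal X,\quad u_t\in\mathcal U\quad(0\le t<T),\qquad x_T\in\mathcal X_f$$

for all real $\Delta$ and $w$ with $\|\Delta_A\|_{\infty\to\infty},\|\Delta_B\|_{\infty\to\infty}\le\epsilon$ and $\|w_t\|_\infty\le\sigma_w$.

These are the constraints of the robust OCP in [1]. Different positive bounds on $\Delta_A$ and $\Delta_B$ reduce to this case by rescaling the input.

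**Problem 2 (Robustness margin).** Find the supremum $\epsilon^\star$ of all $\epsilon$ for which there is a $\sigma_w>0$ such that Problem 1 with $x_0=0$ is feasible for every $T$.

By linearity, $\epsilon^\star$ does not depend on the constraint sets. We compare it with

$$d_r=\min_{|z|\ge r}\ \min_{\|y\|=1}\big\|y\,[\,zI-\hat A\ \ \ \hat B\,]\big\|,\qquad d=d_1,\tag{3}$$

where $y$ ranges over complex row vectors. If $(z,y)$ attains the minimum, the error

$$\Xi=y^*y\,[\,zI-\hat A\ \ \ -\hat B\,]\tag{4}$$

has norm $d_r$ and makes $z$ an uncontrollable eigenvalue with left eigenvector $y$. No smaller error creates an uncontrollable eigenvalue of modulus at least $r$. Thus $d$ is the complex distance to unstabilizability. It is continuous in $(\hat A,\hat B)$ and satisfies $0<d\le1+2M$.

## 3 Mode separation by static feedback

In this section $(\hat A,\hat B)$ is controllable. We find a bounded gain after which every mode near or outside the unit circle is isolated, and its input gain is insensitive to errors of size $cd$.

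The first lemma is a quantitative form of Heymann's reduction to one input [14]. It plays a role similar to pseudospectral shattering [15], with feedback in place of a random perturbation.

**Lemma 1.** There are a real $K$ with $\|K\|\le1$ and a real unit vector $b$ with the following properties. The matrix $\hat F=\hat A+\hat BK$ has simple eigenvalues $\lambda_1,\dots,\lambda_n$. Let $\xi_i$ be unit right eigenvectors, let $\ell_i$ be the rows with $\ell_i\xi_j=\delta_{ij}$, and put $\gamma_i=\|\ell_i\hat B\|$. Then $\gamma_i>0$ and

$$|\lambda_i-\lambda_j|\ge\gamma_i/C\quad(j\ne i),\qquad|\ell_i\hat Bb|\ge\gamma_i/(2n).$$

**Proof.** Let $f(K)$ be the discriminant of the characteristic polynomial of $\hat A+\hat BK$. It is a polynomial in $K$ of degree at most $n^2$, and it is nonzero by pole placement. Choose $K$ to maximize $|f|$ over the real unit ball.

All norms on the space of such polynomials are equivalent. Hence $f$ is Lipschitz with constant $|f(K)|/c_0$ on the complex ball of radius 2, for some $c_0=c_0(n,m)\in(0,1)$. It follows that $\hat F+\hat BH$ has simple eigenvalues for every complex $H$ with $\|H\|<c_0$.

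Fix $i$. Controllability gives $\gamma_i>0$. The matrix $H=(\ell_i\hat B)^*\xi_i^*/\gamma_i$ has rank one and norm one. For $|s|<c_0$, the eigenvalues $\lambda_j(s)$ of $\hat F+s\hat BH$ are holomorphic and distinct, and

$$\lambda_i'(0)=\ell_i\hat BH\xi_i=\gamma_i.$$

The determinant of $zI-\hat F-s\hat BH$ is affine in $s$. So if $z$ is an eigenvalue for two values of $s$, it is an eigenvalue for all $s$, and some branch is identically $z$. That branch is not $\lambda_i(\cdot)$, which therefore never takes the value $z$. Consequently $\lambda_i(\cdot)$ is injective and omits $\lambda_j(0)$ for $j\ne i$. Koebe's one-quarter theorem gives $|\lambda_i-\lambda_j|\ge c_0\gamma_i/4$.

To find $b$ we use Bang's sign argument [16]. Let $a_i$ be the unit vector along the larger of the real and imaginary parts of $(\ell_i\hat B)^\top$. Choose signs that maximize the norm of $b'=\sum_i\pm a_i$. Flipping one sign cannot increase the norm, so $|a_i^\top b'|\ge1$ for every $i$. Since $\|b'\|\le n$, the vector $b=b'/\|b'\|$ works. ∎

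The lemma implies $\gamma_i\le C$ (for $n=1$, use $\gamma_1\le M$). Put $r_i=c_1\gamma_i$, with a constant $c_1$ so small that $r_i\le1$ and $|\lambda_i-\lambda_j|\ge4r_i$ for $j\ne i$. Define

$$\mathcal I=\{i:|\lambda_i|\ge1-r_i/2\},\qquad s_j=\begin{cases}r_j,&j\in\mathcal I,\\1-|\lambda_j|,&j\notin\mathcal I.\end{cases}$$

The modes in $\mathcal I$ are those we will control. For $i\in\mathcal I$, let $\mathcal D_i$ be the open disc with center $\lambda_i$ and radius $r_i$. Write $\Lambda=\operatorname{spec}\hat F$ and $R(z)=(zI-\hat F)^{-1}$.

**Lemma 2.** Let $z\notin\Lambda$ lie outside all the discs $\mathcal D_i$, and put $\omega=\max(1-|z|,0)$. Then

$$\|R(z)\|\le\frac Cd\Big(1+\frac{\omega}{\operatorname{dist}(z,\Lambda)}\Big)^n.$$

**Proof.** For $|\zeta|\ge1$ with $\zeta\notin\Lambda$, definition (3) gives

$$d\|R(\zeta)\|\le\big\|[\,I+R(\zeta)\hat BK\ \ \ R(\zeta)\hat B\,]\big\|\le1+2\sum_j\frac{\gamma_j}{|\zeta-\lambda_j|}.$$

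We have $r_j\le2(|z-\lambda_j|+\omega)$ for every $j$. For $j\in\mathcal I$ this holds because $z\notin\mathcal D_j$, and otherwise because $r_j/2<1-|\lambda_j|$. Multiplying the last display by $\prod_j|\zeta-\lambda_j|$ therefore gives

$$\|\operatorname{adj}(\zeta I-\hat F)\|\le\frac Cd\prod_j(|z-\lambda_j|+2\omega)\qquad\text{if }|\zeta|\ge1,\ |\zeta-z|\le2\omega.$$

If $\omega=0$, this applies at $\zeta=z$. Otherwise it applies on a radial segment of length $\omega$ at distance $\omega$ from $z$. The adjugate has degree less than $n$, so Lagrange interpolation at $n$ equally spaced points of the segment extends the bound to $z$, with a larger $C$. Divide by $\prod_j|z-\lambda_j|$. ∎

Now apply $u_t=Kx_t+bv_t$, with a scalar input $v_t$. The system becomes $x_{t+1}=Fx_t+gv_t+w_t$, where

$$F=\hat F+\Delta_A+\Delta_BK,\qquad g=\hat g+\Delta_Bb,\qquad\hat g=\hat Bb.$$

**Lemma 3.** Let $\Delta$ be complex with $\|\Delta_A\|,\|\Delta_B\|\le cd$, where $c$ is below a sufficiently small constant. The following hold, with $C$ independent of $c$.

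1. For all $j$, $d/C\le s_j\le1$. For $i\in\mathcal I$, we have $\|\ell_i\|\le Cr_i/d$, and $|\lambda_i-\lambda_j|\ge\frac12\max(s_i,s_j)$ whenever $j\ne i$.
2. Each $\mathcal D_i$ contains exactly one eigenvalue $\mu_i$ of $F$. It is simple, and $|\mu_i-\lambda_i|\le Ccs_i$. Every other eigenvalue of $F$ is within $Cc^{1/n}s_j$ of some $\lambda_j$ with $j\notin\mathcal I$, and has modulus at most $1-d/C$.
3. The spectral projector $P_i$ of $F$ at $\mu_i$ has norm at most $C/d$, and
$$G_{ji}:=\frac{\ell_jP_ig}{\ell_i\hat g}=\delta_{ij}+O(c)\qquad(i,j\in\mathcal I).$$

**Proof.** 1. On $\partial\mathcal D_i$ we have $\operatorname{dist}(z,\Lambda)=r_i$ and $\omega\le3r_i/2$, so $\|R(z)\|\le C/d$ there. By the maximum principle,

$$\|(z-\lambda_i)R(z)\|\le Cr_i/d\qquad(z\in\mathcal D_i).\tag{5}$$

At $z=\lambda_i$ this gives $1\le\|\ell_i\|\le Cr_i/d$.

For $j\notin\mathcal I$, let $z$ be a point of the unit circle nearest to $\lambda_j$. If $z$ lies in some $\mathcal D_i$, then $s_j\ge3r_i\ge d/C$. Otherwise Lemma 2 gives $1/s_j\le\|R(z)\|\le C/d$. The separation claim follows from the choice of the radii, together with $s_j\le|\lambda_i-\lambda_j|+r_i/2$ for $j\notin\mathcal I$.

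2\. On $\partial\mathcal D_i$ we have $\|F-\hat F\|\,\|R\|\le1/2$. Hence no eigenvalue crosses this circle along the segment from $\hat F$ to $F$, and $\mathcal D_i$ contains exactly one. Any eigenvalue $\mu\notin\Lambda$ of $F$ satisfies $2cd\|R(\mu)\|\ge1$. With (5), this bounds $|\mu_i-\lambda_i|$.

Now let $\mu$ lie outside the discs, and let $\lambda_j$ be nearest to it. Lemma 2 gives $|\mu-\lambda_j|\le Cc^{1/n}\omega$, where $\omega\le s_j+|\mu-\lambda_j|$. For small $c$ it follows that $|\mu-\lambda_j|\le Cc^{1/n}s_j\le s_j/2$. This forces $j\notin\mathcal I$ and $|\mu|\le1-s_j/2$.

3\. On $\partial\mathcal D_i$ we have $(zI-F)^{-1}=R\,(I-(F-\hat F)R)^{-1}$, and the last factor has norm at most 2. Integration gives the bound on $P_i$.

On the same circle, $|z-\lambda_j|\ge r_j$ for all $j$. Hence $\|R\hat g\|\le C$, and $\|\ell_j(zI-F)^{-1}\|\le2\|\ell_j\|/r_j\le C/d$ for $j\in\mathcal I$. Multiply the identity

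$$(zI-F)^{-1}g-R\hat g=(zI-F)^{-1}\big[(F-\hat F)R\hat g+g-\hat g\big]$$

by $\ell_j$ and integrate over $\partial\mathcal D_i$. This gives $|\ell_jP_ig-\delta_{ij}\ell_i\hat g|\le Ccr_i\le Cc|\ell_i\hat g|$. ∎

## 4 Robust stabilization through periodic feedback

**Theorem 1.** There is a $c=c(n,m,M)>0$ with the following property. For every real stabilizable pair with $\|\hat A\|,\|\hat B\|\le M$, there are a periodic LTV state feedback controller with real gains and numbers $\Gamma<\infty$, $\beta\in(0,1)$ such that

$$\|x_t\|+\|u_t\|\le\Gamma\Big(\beta^t\|x_0\|+\sup_{s<t}\|w_s\|\Big)\qquad(t\ge0)\tag{6}$$

for every constant real or complex error with $\|\Delta_A\|,\|\Delta_B\|\le cd$. The period is at most $C\log^{n+1}(2+1/d)$. In particular, $\epsilon^\star\ge cd/\sqrt n$.

The last claim follows from (6) and $\|X\|\le\sqrt n\,\|X\|_{\infty\to\infty}$ for matrices with $n$ rows. Indeed, Problem 1 is then feasible at every horizon for all sufficiently small $x_0$ and $\sigma_w$.

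The controller has two loops. An inner loop of bounded period cancels the modes that grow quickly. An outer loop, which can afford long filters, cancels those that grow slowly. Each loop discards its memory at the end of its period. We take $w=0$ until the end of the proof.

### 4.1 Reductions and choice of the inner period

It suffices to treat controllable pairs. Such pairs are dense and $d$ is continuous, so the result for controllable pairs with bound $M+1$ implies the general result after halving $c$.

It also suffices to treat $d\le d_*$, for any constant $d_*\in(0,1/2)$. The pairs with $d\ge d_*$ and norms at most $M$ form a compact set. Each of them has a real static gain that stabilizes a complex neighborhood of it. A Lebesgue number of this cover gives a uniform radius, and $d\le1+2M$.

Apply the feedback of Section 3, and set

$$k=12n^2,\qquad L=2nk,\qquad h=L+n.$$

Choose the inner period $N$ among the first $n^2$ primes above $(n^3+2)h$, so that

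$$|\lambda_i^N-\lambda_j^N|\ge|\lambda_i-\lambda_j|/C\qquad(i\in\mathcal I,\ j\ne i).\tag{7}$$

To see that this is possible, note that the polynomials $1+\zeta+\dots+\zeta^{p-1}$ for two different primes $p$ have no common zero. So at any $\zeta\in\mathbb C$, at most one of our $n^2$ polynomials has modulus below $1/C$. There are fewer than $n^2$ ratios $\zeta=\lambda_j/\lambda_i$, so some prime works for all of them. Since $|\lambda_i|\ge1/2$, (7) follows. Note that $N\le C$.

Three small positive constants remain to be fixed, in this order: an exponent $\tau$, the radius $c$, and the threshold $d_*$. The constants $C$ depend on none of them. Put $\alpha=d^\tau$, and write $\tilde O(Y)$ for a quantity of norm at most $C\alpha^{-C}Y$.

Choose $\rho\in(1,1+\alpha)$ at distance at least $\alpha/(2n+2)$ from every $|\lambda_j|$. Split $\mathcal I$ into fast and slow modes:

$$\mathcal I_f=\{i:|\lambda_i|>\rho\},\qquad\mathcal I_s=\mathcal I\setminus\mathcal I_f,\qquad P=\sum_{i\in\mathcal I_f}P_i.$$

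Let $\chi$ be the characteristic polynomial of $\hat F$. We have $\chi(\hat F)=0$, and $\lambda_i$ is the root of $\chi$ nearest to $\mu_i$. Therefore

$$\|\chi(F)\|\le Cd,\qquad|\mu_i-\lambda_i|\le|\chi(\mu_i)|^{1/n}\le Cd^{1/n}.\tag{8}$$

Take $\tau<1/n$ and $d_*$ small. Then the eigenvalues of $F$ in the annulus $\mathcal A=\{\rho<|z|<2M+2\}$ are exactly the $\mu_i$ with $i\in\mathcal I_f$. On $\partial\mathcal A$, both $1/\chi(z)$ and $R(z)$ are $O(\alpha^{-n})$, the latter by (1). Since $\|F-\hat F\|\le2d$, the same bound holds for $(zI-F)^{-1}$. In particular $P=\tilde O(1)$.

### 4.2 The inner loop

A controller that knew $(F,g)$ could cancel the fast modes by inverting their controllability matrix. We split this inverse into a determinant and an adjugate. The determinant is close to its nominal value. The adjugate is a polynomial in the unknown parameters, and a linear controller can apply it by sending signals through the plant.

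**Lemma 4.** For small $\tau$, $c$ and $d_*$, there is a causal linear law for $v_0,\dots,v_{N-1}$, with real gains independent of $\Delta$, such that $x_N=\mathcal Mx_0$ and

$$\|\mathcal M-\mathcal M_0\|\le d^{9n^2},\qquad\mathcal M_0=F^N(I-P)+\kappa F^NP.$$

Here $\kappa=O(c)$ is a scalar depending on $\Delta$, and $\|\mathcal M_0\|\le1/d$.

**Proof.** Let $\nu=|\mathcal I_f|$. If $\nu=0$, take $v=0$. Assume from now on that $\nu\ge1$.

*Step 1: the determinant.* Let $W$ have the rows $\ell_i$, $i\in\mathcal I_f$. Its row space is closed under conjugation. Hence $W=EQ$, where $Q$ is real with $\nu$ orthonormal rows and $\|E\|=\|W\|\le C/d$. Define

$$\mathcal C=QP\,[\,g\ \ Fg\ \cdots\ F^{\nu-1}g\,],\qquad D=\det\mathcal C,$$

and let $\hat D$ be the value of $D$ at $\Delta=0$, which is real. With indices in $\mathcal I_f$, the matrix $E\mathcal C$ is the product of $(G_{ji})$, $\operatorname{diag}(\ell_i\hat g)$ and the Vandermonde matrix of the $\mu_i$. Lemmas 1 and 3 give

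$$\frac D{\hat D}=\det(G_{ji})\prod_{i<j}\frac{\mu_i-\mu_j}{\lambda_i-\lambda_j}=1+O(c),\qquad|\hat D|\ge\Big(\frac dC\Big)^{2\nu+\nu(\nu-1)/2}\ge\frac{d^{2n^2}}C.\tag{9}$$

Thus $D\ne0$, and so $Q$ is injective on the $\nu$-dimensional range of $P$.

*Step 2: extrapolation.* Put $\psi=\chi^{2k}$. For $0\le j\le N$, define the Hermite interpolant

$$p_j(\zeta)=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal A}z^j\,\frac{\psi(z)-\psi(\zeta)}{\psi(z)(z-\zeta)}\,dz.$$

This is a real polynomial of degree less than $L$, independent of $\Delta$. By (8),

$$PF^j-p_j(F)=\frac{\psi(F)}{2\pi\mathrm i}\oint_{\partial\mathcal A}\frac{z^j}{\psi(z)}(zI-F)^{-1}dz=\tilde O(d^{2k}).\tag{10}$$

If $v=0$ for $L$ steps from time $t$, the controller observes $x_t,Fx_t,\dots,F^{L-1}x_t$. It then obtains every $p_j(F)x_t$ as a fixed linear combination of measured states.

*Step 3: multiplication by $\mathcal C$.* To *inject* a polynomial $\sum_ja_j\zeta^j$ before time $t$ means to set $v_{t-1-j}=a_j$. This adds $a(F)g$ to $x_t$. We identify $a\in\mathbb C^\nu$ with the polynomial that has these coefficients, so that $\mathcal Ca=QPa(F)g$.

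Divide time into blocks of length $h$, and set $v=0$ during the first $L$ steps of each block. Consider the block starting at $t$, and suppose the controller holds a vector $a$ at time $t+L$. It injects $d^ka$ before time $t+h$, so that $x_{t+h}=F^hx_t+d^ka(F)g$. After the first $L$ steps of the next block it computes

$$d^{-k}Q\big[p_0(F)x_{t+h}-p_h(F)x_t\big]=\mathcal Ca+\tilde O\big(d^k(\|x_t\|+\|a\|)\big),\tag{11}$$

where the equality follows from (10). The result is available in time for the injection of that block. So the controller can perform one approximate multiplication by $\mathcal C$ per block.

*Step 4: the adjugate.* Let $y=QPF^Nx_0$. After the first $L$ steps, the controller holds $Qp_N(F)x_0=y+\tilde O(d^{2k}\|x_0\|)$. For each coordinate $y_l$, consider the Faddeev–LeVerrier recursion [17]

$$Y_0=y_lI,\qquad Y_j=\mathcal CY_{j-1}-\tfrac1j\operatorname{tr}(\mathcal CY_{j-1})I.$$

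It ends with $Y_{\nu-1}=(-1)^{\nu-1}y_l\operatorname{adj}\mathcal C$. Taking the $l$-th column, summing over $l$ and correcting the sign gives $a^\star=(\operatorname{adj}\mathcal C)y$.

This computation consists of at most $n^3$ products of $\mathcal C$ with a vector, and of linear combinations with fixed real coefficients. It never multiplies two signals. The controller runs it with each product replaced by (11), and obtains a vector $\tilde a$.

Induction over the blocks, using (11), shows that all states and stored vectors are $\tilde O(\|x_0\|)$. It also shows that the stored vectors differ from their exact values by $\tilde O(d^k\|x_0\|)$. In particular $\tilde a=a^\star+\tilde O(d^k\|x_0\|)$. The computation ends by time $(n^3+1)h\le N-h$.

*Step 5: cancellation.* Before time $N$, the controller injects the polynomial $-p_0\tilde a/\hat D$, whose degree is less than $h$. All remaining inputs are zero. The earlier injections contribute $\tilde O(d^k\|x_0\|)$ to $x_N$. By (9) and (10),

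$$x_N=F^Nx_0-\hat D^{-1}Pa^\star(F)g+\tilde O\big(d^{k-2n^2}\|x_0\|\big).$$

Now $QPa^\star(F)g=\mathcal Ca^\star=D\,QPF^Nx_0$. Since $Q$ is injective on the range of $P$, we get $Pa^\star(F)g=DPF^Nx_0$.

With $\kappa=1-D/\hat D$, this shows $\mathcal M-\mathcal M_0=\tilde O(d^{10n^2})$ and $\mathcal M_0=\tilde O(1)$. Finally, choose $\tau$ and then $d_*$ so that the factors $C\alpha^{-C}$ in these two bounds are at most $1/d$. ∎

### 4.3 The outer loop

Repeat the inner loop, and add an input $\bar v_l$ in the last step of its $l$-th period. The sampled state $\bar x_l=x_{lN}$ obeys exactly the time-invariant equation

$$\bar x_{l+1}=\mathcal M\bar x_l+g\bar v_l.$$

We isolate its slow modes with the following filters.

**Lemma 5.** There is a $\theta=\theta(n)\in(0,1/4)$ with the following property. Let $0<\delta\le1/2$, and let $a_1,\dots,a_p$ be nonzero complex numbers with $1\le p\le n$ and $\max_j|a_j|\le\delta^{-1}\min_j|a_j|$. Then some polynomial $q$ of degree at most $C\log^{n+1}(1/\delta)$ satisfies

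$$|q(z)-1|\le\delta\ \text{ if }|z|\le\theta\min_j|a_j|,\qquad|q(z)|\le\delta\ \text{ if }|z-a_j|\le\theta|a_j|\text{ for some }j.$$

**Proof.** See Appendix A.1. ∎

Put $\delta=d^{9n^2}$ and fix $i\in\mathcal I_s$. Move the origin to $\lambda_i^N$, and apply Lemma 5 to the points $0$ and $\lambda_j^N$, $j\notin\mathcal I_f\cup\{i\}$. By (7) and Lemma 3,

$$|\lambda_i^N|\ge1/C,\qquad|\lambda_j^N-\lambda_i^N|\ge\max(s_i,s_j)/C\ge d/C.$$

These distances are also at most $C$, so the lemma applies when $d_*$ is small. It gives a polynomial $q_i$ and a union $\Omega_i$ of open discs. The central disc, around $\lambda_i^N$, is disjoint from the others. Averaging $q_i$ with the conjugate of the polynomial for $\bar\lambda_i$ preserves the bounds. We may therefore assume that conjugate modes have conjugate polynomials.

The eigenvalues of $\mathcal M_0$ are $O(c)$ on the range of $P$, and are the $N$-th powers of those of $F$ on $\ker P$. Let $c$ be small. By Lemma 3, $\mu_i^N$ lies in the central disc shrunk to half its radius, and all other eigenvalues lie in the other discs shrunk in the same way.

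By (1), the resolvent of $\mathcal M_0$ has norm at most $Cd^{-2n}$ outside $\Omega_i$. Hence $\operatorname{spec}\mathcal M\subset\Omega_i$, and on $\partial\Omega_i$ the resolvents of $\mathcal M$ and $\mathcal M_0$ differ by at most $Cd^{-4n}\delta$. In the Cauchy integral for $q_i(\mathcal M)$ over $\partial\Omega_i$, first replace $q_i$ by the indicator of the central circle, and then replace $\mathcal M$ by $\mathcal M_0$. This gives

$$\|q_i(\mathcal M)-P_i\|\le Cd^{-4n}\delta.\tag{12}$$

The outer period consists of $H=2+2\max_i\deg q_i$ inner periods, with $H=2$ if $\mathcal I_s$ is empty. Thus $H\le C\log^{n+1}(1/d)$. In the first half, set $\bar v=0$ and form the vectors $q_i(\mathcal M)x_0$ from the observed states. In the second half, inject through $\bar v$, before sample $H$, the polynomial

$$-\sum_{i\in\mathcal I_s}\lambda_i^{NH}\,\frac{\ell_iq_i(\mathcal M)x_0}{\ell_i\hat g}\;q_i.$$

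This law is linear and causal, and its gains are real by conjugate symmetry. It gives $x_{NH}=\mathcal Tx_0$, where

$$\mathcal T=\mathcal M^H-\sum_{i\in\mathcal I_s}\frac{\lambda_i^{NH}}{\ell_i\hat g}\,q_i(\mathcal M)\,g\,\ell_i\,q_i(\mathcal M).$$

### 4.4 Input-to-state stability

**Proof of Theorem 1.** It remains to show that $\mathcal T$ is Schur stable. We have $H\alpha\to0$ as $d\to0$. So for small $d_*$, the spectral radius of $\mathcal M_0$ is at most $(1+\alpha)^N\le1+1/H$, and $|\lambda_i|^{NH},|\mu_i|^{NH}\le e$ for $i\in\mathcal I_s$. Also $1/H\ge d$. Applying (1) for $|z|\ge1+2/H$ and integrating over the circle $|z|=1+2/H$ gives

$$\|\mathcal M_0^H\|\le Cd^{-2n},\qquad\|\mathcal M^H-\mathcal M_0^H\|\le Cd^{-4n}\delta.$$

Since $P_i$ is a rank-one projector, $P_ig\ell_iP_i=(\ell_iP_ig)P_i$. Both $\|P_i\|$ and $\|\ell_i\|/|\ell_i\hat g|$ are at most $C/d$. By (12), the matrix

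$$\mathcal T_0=\mathcal M_0^H-\sum_{i\in\mathcal I_s}\lambda_i^{NH}G_{ii}P_i$$

therefore satisfies $\|\mathcal T_0\|\le Cd^{-2n}$ and $\|\mathcal T-\mathcal T_0\|\le Cd^{-4n-2}\delta$.

The spectral subspaces of $F$ are invariant under $\mathcal T_0$, so we can list its eigenvalues.

- For $i\in\mathcal I_f$, the eigenvalue is $(\kappa\mu_i^N)^H$. Its modulus is at most $1/2$ when $c$ is small.
- For $i\in\mathcal I_s$, it is $\mu_i^{NH}-\lambda_i^{NH}G_{ii}$. By (8) and Lemma 3, its modulus is at most $CHd^{1/n}+Cc\le1/2$.
- The others are $\mu^{NH}$, where $|\mu|\le1-d/C$ by Lemma 3.

By (1), $\|(zI-\mathcal T_0)^{-1}\|\le Cd^{-2n^2}$ for $|z|\ge1$. For these $z$ and small $d_*$,

$$\|(zI-\mathcal T_0)^{-1}\|\,\|\mathcal T-\mathcal T_0\|\le Cd^{7n^2-4n-2}\le Cd<1.$$

Hence $\mathcal T$ has no eigenvalue with $|z|\ge1$.

The matrix $\mathcal T$ depends continuously on $\Delta$, which ranges over a compact set. Its powers therefore decay exponentially, uniformly in $\Delta$. With disturbances present, the signals within one outer period are linear functions of its initial state and its disturbances, with coefficients bounded uniformly in $\Delta$. Summing over periods gives (6). ∎

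## 5 Optimality of the margin

No controller of any kind stabilizes the system under the complex error (4) with $r=1$. So Theorem 1 is optimal for complex errors, up to the value of $c$. Problem 1 involves only real errors. However, the response of a linear controller is a polynomial in $\Delta$, and Bernstein's classical growth estimate transfers the complex obstruction to real errors.

**Theorem 2.** For every $r>1$,

$$\epsilon^\star\le\frac{2\sqrt{n+m}}{r-r^{-1}}\,d_r.$$

**Proof.** Let $\epsilon$ exceed the right side. Choose $\varrho\in(1,r)$ with $\epsilon\ge2\sqrt{n+m}\,d_r/(\varrho-\varrho^{-1})$. Suppose that, for some $\sigma_w>0$, Problem 1 with $x_0=0$ is feasible for every $T$.

When only $w_0$ is nonzero, $x_T=X_T(\Delta)w_0$ for a matrix polynomial $X_T$ of degree at most $T-1$. Feasibility bounds $\|X_T\|$ on the real uncertainty set by a number $\Gamma$ independent of $T$. For $z,y,\Xi$ as in (4), we have $yX_T(\Xi)=z^{T-1}y$, whatever the controller. Define

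$$\Delta(\zeta)=\frac{\zeta+\zeta^{-1}}{\varrho+\varrho^{-1}}\operatorname{Re}\Xi+\mathrm i\,\frac{\zeta-\zeta^{-1}}{\varrho-\varrho^{-1}}\operatorname{Im}\Xi.$$

For $|\zeta|=1$ this equals $\operatorname{Re}(a\Xi)$ for a scalar $a$ with $|a|\le2/(\varrho-\varrho^{-1})$. It is therefore an admissible real error. Also $\Delta(\varrho)=\Xi$.

The function $\zeta^{1-T}X_T(\Delta(\zeta))$ is holomorphic for $|\zeta|\ge1$, including at infinity. The maximum principle gives $(r/\varrho)^{T-1}\le\Gamma$, which fails for large $T$. ∎

**Assumption 1.** For some $\gamma\in(0,1)$, all eigenvalues of $\hat A$ are at distance at least $\gamma$ from the unit circle.

We write $C_\gamma$ for constants that depend only on $n,m,M,\gamma$.

**Corollary 1.** Under Assumption 1, $\ d/C\le\epsilon^\star\le C_\gamma d$.

**Proof.** The lower bound is Theorem 1. Let $r=1+\gamma/2$. By (1), the inner minimum in (3) is at least $1/C_\gamma$ for $1\le|z|\le r$. Since $d_r\le2+2M$, it follows that $d_r\le C_\gamma d$. Apply Theorem 2. ∎

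**Remark 1.** The complex distance cannot be replaced by the real one. Adapting an example of Gahinet and Laub [18], take

$$\hat A=\begin{bmatrix}2&-1\\a^2&2\end{bmatrix},\qquad\hat B=\begin{bmatrix}a^2\\0\end{bmatrix},\qquad0<a<1.$$

With $\epsilon=a^2/2$, every admissible real system has nonreal eigenvalues and a nonzero input vector, so it is controllable. But the row $(-\mathrm ia,1)$ at $z=2+\mathrm ia$ shows that $d_2\le a^3$. Theorem 2 gives $\epsilon^\star=O(a^3)$.

**Remark 2.** The constant $c(n,1,2)$ must be exponentially small in $n$. The Gram matrix of the rows of $[\,\zeta I-S\ \ e_1\,]$ is tridiagonal Toeplitz, with least eigenvalue $1+|\zeta|^2-2|\zeta|\cos\frac\pi{n+1}$. As in [19], it follows that

$$\min_{\zeta\in\mathbb C}\ \min_{\|y\|=1}\big\|y\,[\,\zeta I-S\ \ e_1\,]\big\|=\sin\frac\pi{n+1},\tag{13}$$

and the minimum is attained with $|\zeta|\le1$. So the pair $(2S,2e_1)$ has $d\ge2\sin\frac\pi{n+1}$.

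For this pair, take $\Delta_A=\vartheta e_1e_n^\top$, $\Delta_B=0$ and a single disturbance $w_0=e_1$. The first state coordinate satisfies $y_1=1$ and $y_{t+1}=2^{n-1}\vartheta\,y_{t+1-n}+2u_t$, where $u_t$ is a linear combination of $y_1,\dots,y_t$. By induction, $y_t$ has degree at most $\lfloor(t-1)/n\rfloor$ in $\vartheta$, and $y_{1+jn}$ has leading term $(2^{n-1}\vartheta)^j$. By the extremal property of Chebyshev polynomials, $\max_{|\vartheta|\le\epsilon}|y_{1+jn}|\ge(2^{n-2}\epsilon)^j$. Hence $\epsilon^\star\le2^{2-n}$.

## 6 Comparison to existing methods

We define three further margins as in Problem 2.

1. The margin $\epsilon_{\rm lump}$ belongs to lumped uncertainty SLS MPC [1]. Let $\Phi_x(t,s)$ and $\Phi_u(t,s)$ be the nominal closed-loop responses of $x_t$ and $u_t$ to $\eta_s=\Delta_Ax_s+\Delta_Bu_s+w_s$. For $x_0=0$, the method seeks responses and bounds $\sigma_t$ with
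$$\epsilon\sum_{s<t}\big(\|\Phi_x(t,s)\|_{\infty\to\infty}+\|\Phi_u(t,s)\|_{\infty\to\infty}\big)\sigma_s+\sigma_w\le\sigma_t,\tag{14}$$
such that the constraints hold whenever $\|\eta_s\|_\infty\le\sigma_s$ for all $s$.
2. The margin $\epsilon_{\rm tv}$ allows all causal policies, linear or not, but lets $\Delta$ change at every step. This is the margin of exact min-max dynamic programming.
3. The margin $\epsilon_{\rm lti}$ keeps $\Delta$ constant, but requires one time-invariant controller $u_t=\sum_{s\le t}K_{t-s}x_s$, of any order, for all horizons.

By induction on $t$, (14) implies $\|\eta_t\|_\infty\le\sigma_t$ even when $\Delta$ varies with time. Thus $\epsilon_{\rm lump}\le\epsilon_{\rm tv}$. The same upper bound holds for every method whose guarantee covers time-varying errors.

**Theorem 3.**

1. Let $\hat A=2I+aS$ and $\hat B=ae_1$, where $0<a\le1$. Then $d=a\sin\frac\pi{n+1}$, and
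$$\epsilon^\star\ge a/C,\qquad\epsilon_{\rm lump}\le\epsilon_{\rm tv}\le(2a)^n,\qquad\epsilon_{\rm lti}\le\tfrac65(2a)^n.$$
2. Every system satisfying Assumption 1 has $\epsilon_{\rm lump}\ge d^n/C_\gamma$.

**Proof.** See Appendix A.2. ∎

So the ratio $\epsilon^\star/\epsilon_{\rm lump}$ is unbounded already for two states and one input. Under Assumption 1 we always have $\epsilon_{\rm lump}\ge(\epsilon^\star)^n/C_\gamma$, and the exponent $n$ is attained. This loss cannot be removed by tubes or policies that still cover time-varying errors.

## 7 Conclusion

In fixed dimension and for bounded nominal matrices, periodic linear feedback tolerates constant model errors up to a fixed fraction of the distance to unstabilizability. When the nominal eigenvalues stay away from the unit circle, this determines the margin of the robust OCP in [1] up to a constant factor. It also shows that lumping the uncertainty can raise that margin to the $n$-th power.

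The construction establishes a limit and is not a practical design. We do not compute $c$, and the gain $\Gamma$ can be very large, so the admissible initial states and disturbances can be very small. Some growth of $\Gamma$ is unavoidable: in Theorem 3(1), even the nominal system needs inputs of size $(2a)^{-n}$ to reject a unit disturbance. The best tradeoff between margin and gain remains open, as does the order of the margin for real errors when modes approach the unit circle.

## A Appendix

### A.1 Proof of Lemma 5

Order the points so that $|a_1|\le\dots\le|a_p|$. Let $k_j\ge1$ be the integer with $2^{k_j-1}\le|a_{j+1}/a_j|<2^{k_j}$. Put $m_1=1$ and $m_{j+1}=k_jm_j$. Since $k_j\le2^{k_j-1}$, the sequence $m_j/|a_j|$ is nonincreasing. Define

$$q_0(z)=\prod_{l=1}^p(1-z/a_l)^{m_l},\qquad\theta=2^{-n(n+3)-3}.$$

The degree of $q_0$ is at most $n(1+\log_2(1/\delta))^{n-1}$. For $|z|\le\theta|a_1|$ we have $|q_0(z)-1|\le e^{n\theta}-1\le1/8$.

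Now let $|z-a_j|\le\theta|a_j|$. We bound the modulus of each factor.

- The factor $l=j$ is at most $\theta^{m_j}$.
- A factor $l>j$ is at most $\exp(2m_l|a_j|/|a_l|)\le e^{2m_j}$.
- A factor $l<j$ is at most $(3\cdot2^{k_l+\dots+k_{j-1}})^{m_l}\le(3\cdot2^n)^{m_j}$, because $m_lk_i\le m_j$ for $l\le i<j$.

Hence $|q_0(z)|\le(\theta\,2^{n(n+3)})^{m_j}\le1/8$.

The polynomial $\phi(t)=3t^2-2t^3$ satisfies $\phi(1-t)=1-\phi(t)$, and $|\phi(t)|\le4|t|^2$ for $|t|\le1/2$. Applying $\phi$ to $q_0$ a total of $l$ times reduces both errors below $2^{-2^l}$ and multiplies the degree by $3^l$. Take the least $l\ge0$ with $2^l\ge\log_2(1/\delta)$. Then $3^l\le C\log^2(1/\delta)$, which proves the lemma. ∎

### A.2 Proof of Theorem 3

The value of $d$ follows from (13) with $z=2+a\zeta$. The bound on $\epsilon^\star$ is Theorem 1 with $M=3$.

**Step 1: the nominal input must be large.** Consider a bounded state and input trajectory of the undisturbed nominal system starting from $x_1=e_n$. The series $X(z)=\sum_{t\ge1}x_tz^{-t}$ and $U(z)=\sum_{t\ge1}u_tz^{-t}$ converge for $|z|>1$, and $(zI-\hat A)X=e_n+\hat BU$. Eliminating the first $n-1$ coordinates of $X$ gives

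$$a^nU(z)=(z-2)^{n-1}\big((z-2)X_n(z)-1\big).$$

The maximum principle applied to $U(z)/(z-2)^{n-1}$ yields

$$\max_{|z-2|=1/2}|U(z)|\ge2(2a)^{-n}.\tag{15}$$

On this circle $|z|\ge3/2$, so $|U(z)|\le2\sup_t|u_t|$. Therefore $\sup_t|u_t|\ge(2a)^{-n}$.

**Step 2: time-varying errors.** Suppose that $\epsilon>0$ and $\sigma_w>0$ are feasible for every horizon. Let $\Gamma$ bound the norms of all points of the constraint sets. Define $\mathcal S_0=\{x:\|x\|\le\Gamma\}$ and

$$\mathcal S_{j+1}=\{x\in\mathcal S_0:\ \text{for some }|u|\le\Gamma,\text{ both points }\hat Ax+\hat Bu\pm\epsilon ue_n\text{ lie in }\mathcal S_j\}.$$

These sets are compact, convex, symmetric and decreasing. By compactness, their intersection $\mathcal S$ satisfies the same recursion. A convex symmetric set that contains $p+q$ and $p-q$ also contains $q$.

The errors $\Delta_A=0$, $\Delta_B=\pm\epsilon e_n$ are admissible at each step. By backward induction, a feasible policy of horizon $T$ has $\hat Bu_0\pm\sigma_we_n\in\mathcal S_{T-1}$. Hence $\sigma_we_n\in\mathcal S$.

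Let $s>0$ be maximal with $se_n\in\mathcal S$. Start the nominal system at $se_n$ and use the inputs given by the recursion. By convexity the trajectory stays in $\mathcal S$, and $\epsilon u_te_n\in\mathcal S$ at every step. Thus $\epsilon|u_t|\le s$. Step 1 gives $\sup_t|u_t|\ge s(2a)^{-n}$, so $\epsilon\le(2a)^n$.

**Step 3: time-invariant controllers.** We use the conformal mapping argument for gain margins, as in [6]. Suppose one such controller is feasible at level $\epsilon>0$ for all horizons. Let $U$ be the transform of its nominal input response to $w_0=e_n$.

Under $\Delta_B=\vartheta e_n$, the corresponding transform satisfies $U_\vartheta(1-\vartheta U)=U$. For real $|\vartheta|\le\epsilon$, both transforms are holomorphic in $|z|>1$, so $\vartheta U\ne1$ there. Hence $\epsilon U$ omits $(-\infty,-1]\cup[1,\infty)$, and it vanishes at infinity.

The map $\zeta\mapsto2\zeta/(1+\zeta^2)$ takes the unit disc conformally onto the complement of these rays. By the Schwarz lemma, $\epsilon U(z)=2\zeta/(1+\zeta^2)$ for some $|\zeta|\le1/|z|$. For $|z|\ge3/2$ this gives $\epsilon|U(z)|\le12/5$. By (15), $\epsilon\le\frac65(2a)^n$.

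**Step 4: the lower bound on $\epsilon_{\rm lump}$.** Let $z_1,\dots,z_\nu$ be the unstable eigenvalues of $\hat A$, with multiplicity. If $\nu\ge1$, let $y_0$ be a unit row in the corresponding left invariant subspace, and put $y_j=y_{j-1}(\hat A-z_jI)$. Then $y_\nu=0$, and (3) gives

$$d\|y_{j-1}\|\le\|y_j\|+\|y_{j-1}\hat B\|.$$

Chaining these inequalities yields $d^\nu\le C\max_{j<\nu}\|y_0\hat A^j\hat B\|$. So the controllability matrix of the unstable part has a right inverse of norm at most $Cd^{-n}$.

Every state $x$ can therefore be steered into the stable subspace in $\nu$ steps, by inputs that are linear in $x$ and have norm at most $Cd^{-n}\|x\|$. This is trivially true when $\nu=0$. By Assumption 1 and (1), the free response then decays geometrically, with constants depending only on $n,M,\gamma$.

Use this trajectory as the response to each $\eta_s$. Then

$$\sum_{s<t}\big(\|\Phi_x(t,s)\|_{\infty\to\infty}+\|\Phi_u(t,s)\|_{\infty\to\infty}\big)\le C_\gamma d^{-n}.$$

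If $\epsilon\le d^n/(2C_\gamma)$, the bounds $\sigma_t=2\sigma_w$ satisfy (14). For small $\sigma_w$, the state, input and terminal constraints hold at every horizon. ∎
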